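# Learning equilibria of average reward Markov games without the curse of multiagency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an $\varepsilon$-coarse correlated equilibrium of a general-sum average reward Markov game can be learned at the rate $\varepsilon^{-2}$, with no exponential dependence on the number of players, if the game has a recurrent state or mixes uniformly. We compare this with learning a stationary equilibrium, which takes exponentially many samples even with two states.

## I. Introduction

A Markov game in which $m$ players have $A$ actions each has $A^m$ joint actions, so estimating its model is exponentially expensive. V-learning [1], [2], [3] removes this 'curse of multiagency' for finite horizon games. It finds an $\varepsilon$-coarse correlated equilibrium (CCE) at a cost proportional to $A/\varepsilon^2$, and the dependence on the horizon was made sharp in [4] when a simulator is available. These methods work backward from the last step, which an average reward game does not have. Learning guarantees for the average reward are known for two-player zero-sum games, with bounds involving the number of joint actions [5], and for potential games [6]. Recent work on general-sum games, such as [7], uses discounting. There are two natural routes to the general case. The first is to truncate the game at a horizon of order $1/\varepsilon$. This turns the bounds of [1] and [4] into $\varepsilon^{-6}$ and $\varepsilon^{-4}$, and even a sharper analysis is left with $1/\varepsilon$ successive one-shot games to solve, each to accuracy $\varepsilon$. The second is the single agent device of [8], [9], which puts a price on time and seeks the price at which an excursion from a recurrent state breaks even. We show that with many players this takes exponentially many samples. To our knowledge, it has been open whether the rate $\varepsilon^{-2}$ can be attained for general-sum average reward games without the curse.

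We prove that it can. Given a recurrent state, we cut the trajectory into episodes whose mean length no player can influence, and apply V-learning. Given only uniform mixing, we solve a small number of finite horizon games and switch among their solutions so that no deviation pays.

The model is described in Section II and the result is stated in Section III. Section IV proves it, and Section V gives two lower bounds.

## II. Background

### A. Preliminaries

The game has states $\{0,\dots,S-1\}$ and $m$ players. Player $i$ has $A_i$ actions, and we put $A=\max_iA_i$ and $\bar A=\sum_iA_i$. If the joint action $a$ is played in state $s$, player $i$ receives $r_i(s,a)\in[0,1]$ and the next state is drawn from $p(\cdot|s,a)$. Both $r$ and $p$ are unknown. A *sample* consists of the rewards and the next state for one pair $(s,a)$. Along a *single trajectory*, $s$ must be the current state. With a *simulator*, it can be any state.

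Let $X_n,Z_n$ be the state and joint action at time $n$. A *mediator* (a correlated policy) recommends a joint action as a function of $X_0,\dots,X_n$ and a private random seed. It sees neither the rewards nor the actions played. It is *Markov* if its recommendations are drawn independently from laws depending only on $(n,X_n)$, and *stationary* if these laws depend only on $X_n$.

In a *deviation*, one player acts according to a possibly randomized function of the states so far and the past joint actions, while the others obey. An *informed deviation* may also use that player's current recommendation. A mediator is an $(\varepsilon,N_0)$-CCE if

$$
E^{\rm dev}\Big[\frac1N\sum_{n<N}r_i(X_n,Z_n)\Big]\le E^{\rm obey}\Big[\frac1N\sum_{n<N}r_i(X_n,Z_n)\Big]+\varepsilon \tag{1}
$$

for every $N\ge N_0$, every initial state, every player $i$ and every deviation of $i$. It is an $(\varepsilon,N_0)$-correlated equilibrium (CE) if (1) also holds for informed deviations. These are uniform equilibrium notions of the kind studied in [15], and letting $N\to\infty$ gives an equilibrium for the long run average. Keeping track of $N_0$ prevents a learner from postponing its work until play begins.

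A *finite horizon game* lasts $h$ steps, and its transitions and rewards may depend on the step. A $\zeta$-CCE, or $\zeta$-CE, of such a game is a mediator against which no deviation, or informed deviation, gains more than $\zeta$ in expected total reward.

### B. Cycles and prices

Suppose that play starts afresh at each visit to state $0$. Let $\tau$ be the length of a cycle between visits and $R_i$ the reward of player $i$ in it. The average reward is then

$$
\lambda_i=E[R_i]/E[\tau]. \tag{2}
$$

An equilibrium for the payoffs $E[R_i]$ need not be one for (2), because a player may gain by changing $E[\tau]$. What is needed is an equilibrium for the payoffs $E[R_i-\lambda_i\tau]$ at which all these payoffs vanish. For one player, finding $\lambda$ is a monotone scalar problem [8], [9]. For $m$ players it is a fixed point problem in $m$ dimensions. Our constructions avoid solving it.

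## III. Main Result

We work under either of the following assumptions, in which $H$ and $M$ are known positive integers.

- **(R) Recurrence.** From every state, and however the players behave, the time $\min\{n\ge1:X_n=0\}$ has expectation at most $H$. This is the frequent state condition of [16], with the state known. Other states may be rarely visited or unreachable, and the game may be periodic.

- **(M) Mixing.** For every sequence of $M$ maps from states to joint actions, any two rows of the resulting $M$-step transition matrix are within $1/2$ in total variation. This follows from the contraction condition of [17], and does not require any state to be recurrent under all policies.

The notation $\tilde O$ hides absolute constants and powers of the logarithms of the parameters, including $1/\varepsilon$ and $1/\delta$.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$. Each learner below succeeds with probability at least $1-\delta$.*

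*(a) Under (R), an $(\varepsilon,N_0)$-CCE with $N_0=O(H\varepsilon^{-1}\log(2/\varepsilon))$ can be learned from a single trajectory of length*

$$\tilde O\big(H^4SA/\varepsilon^2\big),$$

*and an $(\varepsilon,N_0)$-CE from one of length $\tilde O(H^4SA^2/\varepsilon^2)$. Learning takes polynomial time, and each player observes only the states, its own actions and rewards, and common coin tosses. With a simulator, $\tilde O(H^2S\bar A/\varepsilon^2)$ samples suffice for the CCE.*

*(b) Under (M), an $(\varepsilon,N_0)$-CCE with $N_0=O(mM/\varepsilon^3)$ can be learned from*

$$\tilde O\big(m^2(m+S)S^2M^2\bar A/\varepsilon^2\big)$$

*simulator samples.*

Theorem 4 shows that the single trajectory CCE bound is optimal in $S$, $A$ and $\varepsilon$, up to logarithms. We do not claim that the powers of $H$ are optimal. Part (b) bounds samples only, and its learner is not computationally efficient.

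The theorem also gives Nash equilibria of two-player games with $r_1+r_2=1$. Let $G_1,G_2$ be the obedient payoffs in (1), and let each player follow an independent private copy of the mediator. By (1), no strategy of player $i$ earns more than $G_i+\varepsilon$ against the other player's copy. Since $G_1+G_2=1$, player $i$'s own copy earns at least $G_i-\varepsilon$. The pair is therefore a $2\varepsilon$-Nash equilibrium.

## IV. Proof

Two tools come from earlier work. The first collects the finite horizon guarantees.

**Theorem 2.** *Consider a game with horizon $h$, $S$ states and rewards in $[0,1]$, and let $\zeta\in(0,h]$. Each of the following holds with probability at least $1-\delta$.*

*(i) ([1]) For a fixed initial state, V-learning returns a $\zeta$-CCE after $\tilde O(h^5SA/\zeta^2)$ episodes, and a $\zeta$-CE after $\tilde O(h^5SA^2/\zeta^2)$ episodes. It runs in polynomial time, and each player uses only the states and its own actions and rewards.*

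*(ii) ([4]) From $\tilde O(h^4S\bar A/\zeta^2)$ simulator samples one can compute a Markov mediator that is a $\zeta$-CCE from every initial state.*

The second is a form of Greenberg's theorem on supermajority voting [12]. We include its short proof.

**Lemma 1.** *Let $\mathcal V\subset\mathbb R^d$ be nonempty, compact and convex, and let $\mathcal N$ be a finite family of continuous convex functions on it. There is a $V\in\mathcal V$ such that, for every $U\in\mathcal V$, at most $\frac d{d+1}|\mathcal N|$ members $\Psi$ of $\mathcal N$ satisfy $\Psi(U)<\Psi(V)$.*

*Proof.* Say that $U$ beats $V$ if more members than this satisfy $\Psi(U)<\Psi(V)$. Suppose that every point is beaten. The set beaten by a given $U$ is relatively open, so the sets beaten by finitely many points $U_1,U_2,\dots$ cover $\mathcal V$. Take a partition of unity $\{w_k\}$ subordinate to this cover.

By Brouwer's theorem, $V=\sum_kw_k(V)U_k$ for some $V$. By Carathéodory's theorem, this $V$ is a convex combination of at most $d+1$ points that beat it. For each of these points $U$, the inequality $\Psi(U)<\Psi(V)$ fails for fewer than $|\mathcal N|/(d+1)$ members. Some $\Psi$ therefore satisfies it at all of them, which contradicts the convexity of $\Psi$. ∎

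### A. Games with a recurrent state

Let $\ell=\lceil\log_2(32/\varepsilon)\rceil$ and $L=2H\ell$. A *stage* starts at state $0$ and, counting time from its start, lasts

$$\sigma=\min\{n\ge L:X_n=0\}$$

steps. Steps after the first $2L$ are called *overtime*. When the stage ends, we toss a coin with

$$
P(\text{heads})=\frac{\min(\sigma,2L)}{2L}\ge\frac12. \tag{3}
$$

An *episode* is a run of stages that ends at the first heads or after $\ell$ stages, whichever comes first. Accepting a cycle with probability proportional to its length is a known device for simulating stationary regenerative processes [10]. We use it because it fixes the mean length of an episode.

**Lemma 2.** *Let $\Theta$ be the length of an episode and $\Theta'$ its length without overtime. However the players behave,*

$$
2L(1-2^{-\ell})\le E[\Theta']\le 2L,\qquad E[\Theta-\Theta']\le 2^{-\ell}L .
$$

*At any time, the conditional expectation of the remaining length of the current episode is at most $3L$.*

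*Proof.* Let $\kappa$ be the number of stages and $\sigma_k$ their lengths. Let $\xi_k$ indicate that stage $k$ takes place and its coin shows heads. By (3),

$$E\Big[\sum_k\xi_k\Big]=\sum_kE\Big[I\{k\le\kappa\}\frac{\min(\sigma_k,2L)}{2L}\Big]=\frac{E[\Theta']}{2L}.$$

The sum $\sum_k\xi_k$ equals $0$ if $\ell$ tails occur in a row, which has probability at most $2^{-\ell}$. Otherwise it equals $1$. This gives the first claim.

By (R) and Markov's inequality, any $2H$ steps contain a visit to $0$ with conditional probability at least $1/2$. A stage thus enters overtime with probability at most $2^{-\ell}$, and its overtime then has mean at most $H$. Since $E[\kappa]\le2$, we get $E[\Theta-\Theta']\le2H2^{-\ell}\le2^{-\ell}L$.

Finally, a stage, or what is left of one, has conditional mean at most $L+H$. The expected number of stages after the current one is at most $1$. The remaining length therefore has mean at most $2(L+H)\le3L$. ∎

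We encode an episode as a game $\Gamma$ with horizon $h=2L\ell$ and initial state $0$. Its steps are grouped into $\ell$ slots of length $2L$, one per stage. Its states are the original ones and two extra states, *idle* and *end*, in which all rewards are zero.

In an original state, $\Gamma$ has the original rewards and transitions, with two changes:

- If the $n$th transition of a slot leads to $0$ and $L\le n<2L$, it is redirected to *end* with probability $n/(2L)$, and to *idle* otherwise.
- The last transition of a slot is always redirected to *end*.

The state *idle* persists through the rest of the slot, and the next slot then starts at $0$. The state *end* is absorbing.

One episode of the original game simulates one play of $\Gamma$. Steps in the extra states are virtual and use no samples. A fixed joint action is recommended during overtime, and also before the first visit to $0$.

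Let $\pi'$ be a $\zeta$-CCE of $\Gamma$ with $\zeta=\varepsilon L/8$. Let $\pi$ be the mediator that runs $\pi'$ with a fresh seed in each episode.

**Lemma 3.** *The mediator $\pi$ is an $(\varepsilon,16L/\varepsilon)$-CCE. If $\pi'$ is a $\zeta$-CE, then $\pi$ is an $(\varepsilon,16L/\varepsilon)$-CE.*

*Proof.* Let $W_i$ be the value of $\pi'$ to player $i$, and put $\rho_i=W_i/(2L)$. By Lemma 2, $\rho_i\in[0,1]$. Let $R_i$ be the total reward of $i$ in an episode, including overtime.

Condition on everything before an episode. A deviation of $i$ then induces a deviation in $\Gamma$, and an informed deviation induces an informed one. By Lemma 2,

$$
E^{\rm dev}[R_i-\rho_i\Theta\mid\text{past}]\le W_i+\zeta+2^{-\ell}L-2L\rho_i(1-2^{-\ell})\le\zeta+3\cdot2^{-\ell}L, \tag{4}
$$

$$
E^{\rm obey}[R_i-\rho_i\Theta\mid\text{past}]\ge W_i-\rho_i(2L+2^{-\ell}L)\ge-2^{-\ell}L. \tag{5}
$$

Fix $N\ge16L/\varepsilon$. At most $N/L+1\le2N/L$ episodes start before time $N$. Whether an episode does so is determined by its past, so (4) and (5) can be summed over these episodes.

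The sum of $R_i-\rho_i\Theta$ over them differs from $\sum_{n<N}(r_i(X_n,Z_n)-\rho_i)$ in two ways. It omits the steps before the first visit to $0$, and it includes the part of the last episode after time $N$. The expected number of these steps is at most $H+3L\le4L$, and each contributes at most $1$ in absolute value. The gain in (1) is hence at most

$$\frac2L\big(\zeta+4\cdot2^{-\ell}L\big)+\frac{8L}N\le\frac\varepsilon4+\frac\varepsilon4+\frac\varepsilon2=\varepsilon.\qquad∎$$

The game $\Gamma$ has $S+2$ states and horizon $\tilde O(H)$. By Theorem 2(i), $\pi'$ is obtained from $K=\tilde O(H^3SA/\varepsilon^2)$ episodes, with a further factor $A$ for a CE. Each episode uses at most $h$ samples apart from overtime. With probability at least $1-\delta$, the initial wait and all $K$ overtimes last at most $2H\lceil\log_2((K+1)/\delta)\rceil$ steps each. This gives the trajectory bounds, and Theorem 2(ii) applied to $\Gamma$ gives the simulator bound. Replacing $\delta$ by $\delta/2$ proves Theorem 1(a).

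### B. Games that only mix

Here there is no state at which play can restart. We instead solve $M$-step games for a short list of terminal payoffs. The list is chosen by repeatedly discarding a fraction of a finite set of candidates, as in the fixed point algorithm of [11]. Our candidates, however, are convex functions, and no fixed point is found.

Put $\eta=\varepsilon/12$, and write $\mathrm{sp}(f)=\max f-\min f$. Let $\mathcal V$ be the set of maps $V$ from states to $\mathbb R^m$ with $V(0)=0$ and $\mathrm{sp}(V_i)\le2$ for all $i$. It is a compact convex subset of $\mathbb R^d$ with $d=mS$.

**One round.** Call $M$ consecutive steps a *block*, and let $B_i$ be the average reward of player $i$ in a block. Given $V\in\mathcal V$, consider the $M$-step game with payoffs $B_i+V_i(X_M)$.

To put this game in the form of Theorem 2, append $2M$ steps in which the state is frozen and the reward is $(V_i(s)-\min V_i)/2$. The total reward is then $M$ times the payoff, up to an additive constant. Theorem 2(ii) with $\zeta=\eta M$ gives a Markov mediator that is an $\eta$-CCE for these payoffs from every state. It uses $\tilde O(M^2S\bar A/\eta^2)$ samples.

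Let $u_i(s)$ be the obedient payoff from state $s$. The $M$-step matrix of a Markov mediator is a convex combination of the matrices in (M), so it contracts spans by a factor $1/2$. Hence

$$
\mathrm{sp}(u_i)\le1+\tfrac12\mathrm{sp}(V_i)\le2,\qquad \min V_i\le u_i\le1+\max V_i. \tag{6}
$$

By Hoeffding's inequality, $\tilde O(SM/\eta^2)$ further samples estimate every $u_i(s)$ to within $\eta$. Among the arrays with spans at most $2$ and the range in (6), let $U$ be one nearest to the estimate in the max-norm. Then $\|U-u\|_\infty\le2\eta$.

Define $g(s,s')=U(s)-V(s')$, so that $\|g(s,s')\|_\infty\le3$. For every initial state $s$ and every deviation of player $i$,

$$
E^{\rm dev}[B_i-g_i(s,X_M)]\le3\eta,\qquad E^{\rm obey}[B_i-g_i(s,X_M)]\ge-2\eta. \tag{7}
$$

Thus $g$, which depends only on the states, can stand in for the rewards. We shall make its running average approach the same vector along every sequence of states.

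**Choosing the rounds.** Let $\mathcal P$ be the family of functions

$$
\Psi(V)=\sum_{l=0}^m\max_s\big[\theta_l\cdot V(s)-k_l(s)\big],\qquad \theta_l\in[-1,1]^m,\quad\sum_l\theta_l=0,\quad k_l\in[0,2]^S. \tag{8}
$$

They are continuous and convex, and are unchanged when the same vector is added to every $V(s)$. In particular $\Psi(U)=\Psi(U-U(0))$, where $U-U(0)\in\mathcal V$.

Changing each of the $(m+1)(m+S)$ parameters by at most $\nu$ changes $\Psi$ on $\mathcal V$ by at most $(m+1)(2m+1)\nu$. So there is an $\eta/2$-net $\mathcal N_1\subset\mathcal P$, for the uniform norm on $\mathcal V$, with

$$\log|\mathcal N_1|=O\big(m(m+S)\log(2m/\eta)\big).$$

In round $j$, let $V^j$ be the point that Lemma 1 gives for $\mathcal N_j$. Run the procedure above with $V=V^j$ to get a mediator $\pi^j$ and arrays $U^j,g^j$. Put

$$\mathcal N_{j+1}=\{\Psi\in\mathcal N_j:\Psi(U^j)<\Psi(V^j)\},$$

and stop when this set is empty. Since $|\mathcal N_{j+1}|\le\frac d{d+1}|\mathcal N_j|$, the number of rounds is at most

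$$J=1+(d+1)\log|\mathcal N_1|=\tilde O\big(m^2S(m+S)\big).$$

Allow each round a failure probability of $\delta/J$. Then (7) holds in all rounds with probability at least $1-\delta$, and the total number of samples is as claimed.

The next lemma obtains the target vector as a common point of half-spaces, one for each direction. Descriptions of this kind are used for games with known models in [13].

**Lemma 4.** *There is a $\rho\in\mathbb R^m$ with $\|\rho\|_\infty\le3+\eta$ and the following property. For every $\theta$ with $\|\theta\|_1=1$, there are $k_\theta\in[0,2]^S$ and a map $j_\theta$ from states to rounds such that*

$$
\theta\cdot\big(g^{j_\theta(s)}(s,s')-\rho\big)\ge k_\theta(s)-k_\theta(s')-\eta\qquad\text{for all }s,s'. \tag{9}
$$

*Proof.* Define

$$(T_\theta k)(s)=\max_j\Big[\theta\cdot U^j(s)+\min_{s'}\big(k(s')-\theta\cdot V^j(s')\big)\Big].$$

Each function of $s$ inside the maximum has span at most $2$, hence so does $T_\theta k$. The continuous map $k\mapsto T_\theta k-\min T_\theta k$ thus sends $[0,2]^S$ into itself. By Brouwer's theorem, there are $k_\theta\in[0,2]^S$ and a scalar $\varphi_\theta$ with

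$$
T_\theta k_\theta=k_\theta+\varphi_\theta. \tag{10}
$$

Taking $s'=s$ in the minimum shows that $\varphi_\theta\le3$.

We claim that the half-spaces $\{\rho:\theta\cdot\rho\le\varphi_\theta+\eta\}$, $\|\theta\|_1=1$, have a common point. Suppose not. Those of the signed coordinate vectors have a compact intersection, so some finite subfamily has empty intersection. By Helly's theorem, so do $m+1$ of them, indexed by $\theta_0,\dots,\theta_m$. By Farkas' lemma, there are $c_l\ge0$ summing to $1$ with

$$\sum_lc_l\theta_l=0,\qquad\sum_lc_l\varphi_{\theta_l}<-\eta.$$

For every round $j$ and every $\theta$, (10) gives

$$\max_s[\theta\cdot U^j(s)-k_\theta(s)]\le\max_s[\theta\cdot V^j(s)-k_\theta(s)]+\varphi_\theta.$$

Let $\Psi\in\mathcal P$ have the parameters $c_l\theta_l$ and $c_lk_{\theta_l}$. Then $\Psi(U^j)<\Psi(V^j)-\eta$ for all $j$. A member of $\mathcal N_1$ within $\eta/2$ of $\Psi$ therefore survives every round. This contradicts the stopping rule and proves the claim.

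Let $\rho$ be a common point. The signed coordinate vectors give $\|\rho\|_\infty\le3+\eta$. Let $j_\theta(s)$ attain the maximum in (10). Then $\theta\cdot g^{j_\theta(s)}(s,s')\ge\varphi_\theta+k_\theta(s)-k_\theta(s')$ for all $s'$, and (9) follows from $\varphi_\theta\ge\theta\cdot\rho-\eta$. ∎

**The mediator.** We steer towards $\rho$ by Blackwell's rule [14]. An *epoch* consists of $q=\lceil2/\eta\rceil$ blocks. Put $D_0=0$. In epoch $t$, let $\theta=-D_t/\|D_t\|_1$, or the first coordinate vector if $D_t=0$. A block of this epoch that starts in state $s$ is played with $\pi^{j_\theta(s)}$.

Let $\bar g_t$ be the average of $g^{j_\theta(s)}(s,s')$ over the blocks of the epoch, where $s,s'$ are the initial and terminal states of a block. With the sign taken coordinatewise, set

$$D_{t+1}=D_t+\bar g_t-\rho-2\eta\,\mathrm{sgn}(D_t).$$

Summing (9) over the epoch gives $\theta\cdot(\bar g_t-\rho)\ge-\eta-2/q\ge-2\eta$. Hence $D_t\cdot(D_{t+1}-D_t)\le0$. Each coordinate of $D_{t+1}-D_t$ is at most $6+3\eta\le7$ in absolute value, so $\|D_t\|_2^2\le49mt$. For every sequence of states, it follows that

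$$
\Big\|\frac1t\sum_{t'<t}\bar g_{t'}-\rho\Big\|_\infty\le2\eta+7\sqrt{m/t}\le3\eta\qquad\text{if }t\ge49m/\eta^2. \tag{11}
$$

Let $N\ge N_0=qM\lceil49m/\eta^2\rceil$. Apply (7) to each block conditionally on its past, and use (11). Over the epochs completed by time $N$, a deviating player $i$ has expected average reward at most $\rho_i+6\eta$. When all obey, it is at least $\rho_i-5\eta$. The incomplete epoch has fewer than $qM\le\eta N$ steps. The gain in (1) is therefore at most $12\eta=\varepsilon$, which proves Theorem 1(b).

## V. Comparison with Stationary Equilibria and Optimality of the Rate

### A. Stationary equilibria

The construction of Section IV-A contains the price iteration of [8]. Suppose that $\pi'$ is Markov, and that $2L\lambda$ is its vector of values at the start of the next stage. If the current stage has reward vector $R$ and length $\sigma'$, both without overtime, its payoff including the continuation is

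$$R+\Big(1-\frac{\sigma'}{2L}\Big)2L\lambda=2L\lambda+(R-\lambda\sigma').$$

Going back one stage thus replaces $\lambda$ by $\lambda+E[R-\lambda\sigma']/(2L)$. Our mediator uses all $\ell$ iterates and does not need them to converge.

Insisting on a fixed point would bring back the curse. Stationary CCEs of discounted games are known to be computationally hard [18]. The next result shows a statistical obstruction for the average reward.

**Theorem 3.** *There are absolute constants $c,c'>0$ and $A_0$ such that the following holds for all large even $m$ and $\varepsilon=c/m^2$. Consider the games with two states and $A_0$ actions per player that satisfy (R) with $H=2$ and (M) with $M=1$. Suppose that on each of them a learner returns, with probability at least $3/4$, a stationary mediator that is an $(\varepsilon,N_0)$-CCE for some $N_0$. Then it needs at least $2^{c'm}$ samples in the worst case, even with a simulator.*

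*Proof.* We use the following result of [19]. There are constants $\Lambda\ge1$ and $\gamma\in(0,1)$ such that a randomized algorithm needs $2^{\Omega(n)}$ evaluations of $f$ to find, with probability at least $1/2$, a point $y$ with $\|f(y)-y\|_\infty\le\gamma$. Here $f$ ranges over the self-maps of $[0,1]^n$ that are $\Lambda$-Lipschitz in the max-norm.

As in [19], use two groups of $n$ players. Let $m=2n$ and $F(x,y)=(f(y),x)$, so that $F_i(a)$ does not depend on $a_i$. Let $K=\lceil2(6\Lambda+7)/\gamma\rceil$, $m\ge K$ and $\varepsilon=1/(4m^2K^3)$. Each player's actions are $0,1/K,\dots,1$.

State $1$ pays nothing and leads to $0$. From state $0$, the game moves to $1$ with probability $\frac12(1-\frac1m\sum_ia_i)$ and otherwise stays. Both assumptions hold. The mean cycle length and the rewards in state $0$ are

$$\tau(a)=\frac32-\frac1{2m}\sum_ia_i,\qquad r_i(a)=\frac12\Big[\tau(0,a_{-i})F_i(a)+\frac{1-a_i^2}{4m}\Big].$$

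Here $(0,a_{-i})$ is $a$ with its $i$th entry replaced by $0$. We have $r_i\in[0,1]$ and $|2r_i-\tau F_i|\le1/m$. Each sample can be generated with one evaluation of $f$.

Let $a$ be the random joint action that a stationary equilibrium recommends in state $0$. Put $z_i=2E[r_i(a)]/E[\tau(a)]\in[0,1+1/m]$. Let $b_i$ be an action nearest to $z_i$, so that $|b_i-z_i|\le1/K$.

The function $2r_i-z_i\tau$ equals $-(a_i-z_i)^2/(4m)$ plus terms that do not depend on $a_i$. Its mean is $0$ when all obey. By (2) and the limit of (1), its mean is at most $3\varepsilon$ when player $i$ always plays $b_i$. Hence

$$E\big[(a_i-z_i)^2-(b_i-z_i)^2\big]\le12m\varepsilon.$$

The expression in brackets is nonnegative, and is at least $3/K^2$ if $|a_i-z_i|>2/K$. By Markov's inequality and a union bound, $\|a-b\|_\infty\le3/K$ outside an event of probability at most $4m^2K^2\varepsilon=1/K$.

Reweighting the law of $a$ by $\tau(a)$ raises this probability to at most $2/K$. Under the reweighted law, the mean of $F_i(a)$ is within $1/m$ of $z_i$. Therefore $|z_i-F_i(b)|\le(3\Lambda+3)/K$, and $\|b-F(b)\|_\infty\le(3\Lambda+4)/K$.

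With probability at least $1-1/K\ge3/4$, a draw $a=(x,y)$ thus satisfies $\|a-F(a)\|_\infty\le(6\Lambda+7)/K\le\gamma/2$, and so $\|f(y)-y\|_\infty\le\gamma$. The learner yields such a point with probability at least $9/16$, and the bound of [19] applies. ∎

Actions in state $1$ have no effect, so the theorem covers every mediator that starts afresh at each visit to $0$. On the same games and at the same accuracy, Theorem 1(a) uses $\tilde O(m^4)$ samples.

### B. Optimality of the rate

The last bound follows from the usual argument for bandits [20].

**Theorem 4.** *Let $S\ge3$ be odd, $A\ge2$, $\varepsilon\le1/512$ and $N_0\ge4$. Suppose that a learner uses at most $T$ simulator samples and returns an $(\varepsilon,N_0)$-CCE with probability at least $15/16$ on every one-player game satisfying (R) with $H=2$ and (M) with $M=1$. Then $T+N_0=\Omega(SA/\varepsilon^2)$.*

*Proof.* Write $S=2n+1$ and $\Delta=128\varepsilon\le1/4$. Each state other than $0$ consists of a label $x\in\{1,\dots,n\}$ and a bit, which is its reward. State $0$ pays nothing. Each label $x$ has a hidden action $w_x$, chosen uniformly and independently.

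The next state is always $0$ with probability $1/2$, and otherwise has a uniform label. Its bit has mean $\frac12+\Delta$ if the current state has a label $x$ and $w_x$ was played, and mean $\frac12$ otherwise. Both assumptions hold.

Let $B=A/(128\Delta^2)$. The relative entropy of Bernoulli$(\frac12)$ with respect to Bernoulli$(\frac12+\Delta)$ is at most $4\Delta^2$. Compare with the game in which label $x$ has no hidden action, using the chain rule and the inequalities of Pinsker and Jensen. A procedure that takes at most $B$ samples at label $x$ guesses $w_x$ with probability at most

$$1/A+\Delta\sqrt{2B/A}\le5/8.$$

Suppose that $T+N_0\le nB/8$. Run the learner, then run its mediator from state $0$, and fix a time $1\le t\le N_0-2$. Averaged over $x$, the probability that more than $B$ samples have been taken at label $x$, in learning and play together, is at most $1/8$. The label at time $t$ is independent of the past. Given $X_t\ne0$, the mediator therefore recommends the hidden action with probability at most $3/4$.

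A wrong action loses $\Delta/2$ in expected reward. Always playing the hidden action thus gains at least $(N_0-2)\Delta/(16N_0)\ge\Delta/32$ in (1) at $N=N_0$, on average over the game and the learner's output. This gain never exceeds $\Delta/4$, so the guarantee bounds its average by $\varepsilon+\Delta/64<\Delta/32$. This is a contradiction, and hence $T+N_0>nA/(1024\Delta^2)$. ∎

It remains open whether part (b) of Theorem 1 can be achieved in polynomial time or with linear dependence on $S$, and what the optimal power of $H$ is in part (a).

## References

[1] C. Jin, Q. Liu, Y. Wang, and T. Yu, "V-learning: A simple, efficient, decentralized algorithm for multiagent reinforcement learning," *Mathematics of Operations Research*, 2024. arXiv:2110.14555.

[2] Z. Song, S. Mei, and Y. Bai, "When can we learn general-sum Markov games with a large number of players sample-efficiently?" in *ICLR*, 2022.

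[3] W. Mao and T. Başar, "Provably efficient reinforcement learning in decentralized general-sum Markov games," *Dynamic Games and Applications*, 2023.

[4] G. Li, Y. Chi, Y. Wei, and Y. Chen, "Minimax-optimal multi-agent RL in Markov games with a generative model," in *NeurIPS*, 2022.

[5] C.-Y. Wei, Y.-T. Hong, and C.-J. Lu, "Online reinforcement learning in stochastic games," in *NeurIPS*, 2017.

[6] M. Cheng, R. Zhou, P. R. Kumar, and C. Tian, "Provable policy gradient methods for average-reward Markov potential games," in *AISTATS*, 2024.

[7] A. E. Yorulmaz, U. Aydin, and T. Başar, "Independent reinforcement learning in discounted Markov games," arXiv:2609.00504, 2026.

[8] D. P. Bertsekas, "A new value iteration method for the average cost dynamic programming problem," *SIAM J. Control Optim.*, vol. 36, 1998.

[9] J. Abounadi, D. Bertsekas, and V. S. Borkar, "Learning algorithms for Markov decision processes with average cost," *SIAM J. Control Optim.*, vol. 40, 2001.

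[10] S. Asmussen, P. W. Glynn, and H. Thorisson, "Stationarity detection in the initial transient problem," *ACM Trans. Model. Comput. Simul.*, vol. 2, 1992.

[11] X. Chen, Y. Li, and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," in *STOC*, 2024.

[12] J. Greenberg, "Consistent majority rules over compact sets of alternatives," *Econometrica*, vol. 47, 1979.

[13] J. Hörner, T. Sugaya, S. Takahashi, and N. Vieille, "Recursive methods in discounted stochastic games: An algorithm for δ → 1 and a folk theorem," *Econometrica*, vol. 79, 2011.

[14] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[15] E. Solan and N. Vieille, "Correlated equilibrium in stochastic games," *Games and Economic Behavior*, vol. 38, 2002.

[16] P. Agrawal and S. Agrawal, "Optimistic Q-learning for average reward and episodic reinforcement learning," in *COLT*, 2025.

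[17] E. Even-Dar, S. M. Kakade, and Y. Mansour, "Online Markov decision processes," *Mathematics of Operations Research*, vol. 34, 2009.

[18] C. Daskalakis, N. Golowich, and K. Zhang, "The complexity of Markov equilibrium in stochastic games," in *COLT*, 2023.

[19] Y. Babichenko, "Query complexity of approximate Nash equilibria," *J. ACM*, vol. 63, 2016.

[20] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.
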